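# Limits of semidefinite programming for the maximum $k$-colorable subgraph problem on $k$-perfect graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is $k$-perfect if, in every induced subgraph, the size of a largest $k$-colorable subgraph equals the $k$-clique cover number. It is totally perfect if this holds for all $k$. Barkel and Sotirov showed that a semidefinite program computes both parameters on $k$-perfect graphs. We determine how far this theorem extends.

For every fixed $k\ge2$, both parameters are APX-hard on graphs that are $j$-perfect for all $j\ne k$. For every fixed $k\ge2$, the maximum $k$-colorable subgraph problem with vertex weights in $\{1,2\}$ is APX-hard on totally perfect graphs, and the associated polytopes need semidefinite lifts of superpolynomial order. These results give a complete complexity dichotomy for the classes defined by $j$-perfection for a prescribed set of values $j$. We also prove that recognizing totally perfect graphs is coNP-complete, and that recognizing $k$-perfect graphs is $\Pi_2^p$-complete for every fixed $k\ge3$.

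## 1 Introduction

The maximum $k$-colorable subgraph (M$k$CS) problem asks for the largest number $\alpha_k(G)$ of vertices of a graph $G$ that can be covered by $k$ stable sets. Its covering counterpart is the $k$-clique cover number
$$\psi_k(G):=\min\Big\{k|\mathcal Q|+\big|V(G)\setminus\textstyle\bigcup\mathcal Q\big| \;:\; \mathcal Q\text{ is a family of cliques of }G\Big\},$$
written $\Psi_k(\overline G)$ in [3]. Always $\alpha_k(G)\le\psi_k(G)$. Following Lovász [20], $G$ is *$k$-perfect* if equality holds in all induced subgraphs, and *totally perfect* if it is $k$-perfect for all $k\geq 1$. The $1$-perfect graphs are the perfect graphs. Totally perfect graphs include comparability graphs and their complements [14, 15], and balanced graphs [5].

For $k=1$ the algorithmic theory is well developed. Grötschel, Lovász and Schrijver [16] solve the stable set problem on perfect graphs for arbitrary weights, and the stable set polytope of a perfect graph on $n$ vertices has a semidefinite lift of order $n+1$. Chudnovsky et al. [9] recognize perfect graphs in polynomial time.

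For $k\ge2$, perfection alone is not enough. Yannakakis and Gavril [22] proved that the M$k$CS problem is NP-hard on split graphs when $k$ is part of the input. Addario-Berry et al. [1] proved NP-hardness on perfect graphs for $k=2$, and DeHaan and Friggstad [11] deduced APX-hardness.

On the positive side, Barkel and Sotirov [3] showed that the Semidefinite Programming (SDP) bound $\theta_k$ of Kuryatnikova et al. [17] satisfies $\alpha_k\le\theta_k\le\psi_k$. Hence $\alpha_k$ and $\psi_k$ are computable in polynomial time on $k$-perfect graphs. They also gave cutting planes that strengthen $\theta_k$. Weighted versions of such bounds have since been studied in [7, 10]. For box-perfect graphs, the min-max relation holds with weights as well [6].

The theorem of Barkel and Sotirov has three restrictions. The graph must be $k$-perfect for the same $k$ that is being computed, the problem is unweighted, and $k$-perfection is given as a promise. We prove lower bounds for all three.

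### 1.1 Main results and outline

For a set $J$ of positive integers, let $\mathcal P_J$ be the class of graphs that are $j$-perfect for all $j\in J$. For fixed $k$ and $J$ we obtain the following dichotomy (Theorem 4.7).

| Problem on $\mathcal P_J$ | Polynomial if | Otherwise |
|---|---|---|
| computing $\alpha_k$, or computing $\psi_k$ | $k\in J$, or $k=1$ and $2\in J$ | NP-hard |
| computing weighted $\alpha_k$ | $k=1$ and $J\cap\{1,2\}\neq\emptyset$ | NP-hard for weights in $\{1,2\}$ |

Unless P = NP, the algorithms of [3] and [16] therefore cover every tractable case. For $k\ge2$, all hardness results are APX-hardness results on graphs of maximum degree $O(k)$. We also show unconditionally that, for $k\ge 2$, no SDP of polynomial size describes the M$k$CS polytopes of totally perfect graphs (Theorem 4.6).

Two cases are close to earlier work. A $K_4$-free perfect graph is $j$-perfect for all $j\ne2$, so the unweighted case $k=2$ is close to [1, 11]. For $k\ge3$, however, the hard instances must also be $2$-perfect, so they cannot contain hard instances for $k=2$. In the weighted case, the closest result we know is the NP-hardness of the $f$-factor problem in balanced hypergraphs, due to Beckenbach and Scheidweiler [4]. Our reduction also uses balanced hypergraphs, with capacities and weights at most two.

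Finally, recognizing totally perfect graphs is coNP-complete (Theorem 5.3), and recognizing $k$-perfect graphs is $\Pi^p_2$-complete for each fixed $k\ge3$ (Theorem 5.4). Membership in coNP comes from a converse to the theorem of [3]: a perfect graph is $k$-perfect exactly when $\theta_k$ is an integer on all its induced subgraphs.

Section 2 treats $\theta_k$ on perfect graphs, and Section 3 develops the construction behind our reductions. Section 4 contains the optimization results and Section 5 the recognition results.

### 1.2 Notation

We write $\mathbb 1_S$ for the indicator vector of $S$, and $x(S):=\sum_{v\in S}x_v$. The stability, clique and vertex cover numbers are $\alpha$, $\omega$ and $\tau$. For weights $w\ge0$, $\alpha_k(G,w)$ is the largest weight of a $k$-colorable vertex set. The convex hull of the indicator vectors of these sets is $P_k(G)$.

We use standard facts on perfect graphs from [16]. In particular, their chromatic number equals $\omega$, and $P_1(G)$ is described by the nonnegativity and clique inequalities.

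## 2 The SDP relaxation on perfect graphs

With $x=\operatorname{diag}(X)$, the weighted form of the relaxation in [3] is
$$\theta_k(G,w):=\max\left\{w^\top x:\ \begin{pmatrix}k&x^\top\\x&X\end{pmatrix}\succeq0,\ \ X\ge0,\ \ x\le \mathbb 1,\ \ X_{uv}=0\ \ \forall uv\in E(G)\right\}.\tag{SDP$_k$}$$
We compare it with the linear program
$$\lambda_k(G,w):=\max\{w^\top x:\ 0\le x\le\mathbb 1,\ \ x(Q)\le k\text{ for all cliques }Q\}.$$
We omit $w$ when $w=\mathbb 1$. Clearly $\alpha_k\le\lambda_k\le\psi_k$.

Call $\langle A,X\rangle\le k\beta$ a *one-color inequality* if $\langle A,\mathbb 1_S\mathbb 1_S^\top\rangle\le\beta$ for every stable set $S$. All generalized Boolean quadric, clique and odd-hole inequalities of [3] are of this kind. These include every cut separated by the algorithm of that paper.

The first part of the next proposition also follows from the description of $\theta_k$ by a dilated theta body, see [7, 10].

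**Proposition 2.1.** *If $G$ is perfect, then $\theta_k(G,w)=\lambda_k(G,w)$. Adding all one-color inequalities to* (SDP$_k$) *does not change this value.*

*Proof.* For a clique $Q$, testing the semidefinite constraint on $(1,-\mathbb 1_Q)$ gives $x(Q)\le k$. Thus $\theta_k(G,w)\le\lambda_k(G,w)$.

Conversely, let $x$ be feasible for the linear program. Since $G$ is perfect, $x/k$ is a convex combination $\sum_S\mu_S\mathbb 1_S$ of stable sets. The matrix $X=k\sum_S\mu_S\mathbb 1_S\mathbb 1_S^\top$ has diagonal $x$, is feasible for (SDP$_k$), and satisfies all one-color inequalities. ∎

**Theorem 2.2.** *A perfect graph $G$ is $k$-perfect if and only if $\theta_k(H)$ is an integer for every induced subgraph $H$ of $G$.*

*Proof.* Necessity follows from $\alpha_k\le\theta_k\le\psi_k$. For sufficiency, let $H$ be a minimal induced subgraph with $a:=\alpha_k(H)<\psi_k(H)$. By Proposition 2.1, it suffices to show that $a<\lambda_k(H)<a+1$.

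For every vertex $v$, minimality gives
$$a\ge\alpha_k(H-v)=\lambda_k(H-v)=\psi_k(H-v)\ge\psi_k(H)-1\ge a.\tag{1}$$
The graph $H$ is perfect and not $k$-colorable, so it has a clique of size $k+1$. An optimal solution $x$ of the linear program therefore has an entry $x_v<1$. By (1), $\lambda_k(H)\le a+x_v<a+1$.

Suppose that $\lambda_k(H)=a$. By (1), each vertex has value $0$ in some optimal solution. By complementary slackness, an optimal dual solution puts no weight on the constraints $x_v\le1$. It is thus a fractional clique cover of total weight $a/k$, so $\alpha(H)\le a/k$. As $H$ is covered by $\alpha(H)$ cliques, $\psi_k(H)\le a$, a contradiction. ∎

We also record a direct consequence of Lovász's characterization of perfect graphs [19].

**Lemma 2.3.** *Every $2$-perfect graph is perfect.*

*Proof.* If an induced subgraph $H$ has an edge, then $2\alpha(H)\ge\alpha_2(H)=\psi_2(H)\ge2|V(H)|/\omega(H)$. Hence $\alpha(H)\omega(H)\ge|V(H)|$ for all induced subgraphs $H$, which implies perfection by [19]. ∎

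## 3 Graphs built from hypergraphs

Let $U$ be a finite set of *elements* and let $\mathcal R$ be a family of subsets of $U$, called *rows*. Let $W\subseteq U$, and let $b\in\mathbb Z_{\ge0}^{\mathcal R}$ be a vector of *capacities*. A *packing* is a set $A\subseteq W$ with $|A\cap R|\le b_R$ for all rows $R$. We write $\nu(W,b)$ for the largest size of a packing, and define the covering number
$$\rho(W,b):=\min_{\mathcal R'\subseteq\mathcal R}\Big\{b(\mathcal R')+\big|W\setminus\textstyle\bigcup\mathcal R'\big|\Big\}\ \ge\ \nu(W,b).$$

A *strong cycle* of length $\ell\ge3$ consists of distinct elements $u_1,\dots,u_\ell$ and rows $R_1,\dots,R_\ell$ such that $R_i\cap\{u_1,\dots,u_\ell\}=\{u_i,u_{i+1}\}$, with indices modulo $\ell$. We call $\{u_i,u_{i+1}\}$ the *pair* of $R_i$. Different rows of a strong cycle have different pairs. A family of rows is *balanced* if it has no odd strong cycle.

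**Theorem 3.1** (Fulkerson, Hoffman and Oppenheim [12]). *If $\mathcal R$ is balanced, then $\nu(W,b)=\rho(W,b)$ for all $W$ and $b$.*

This is their integral min-max theorem for balanced matrices, applied after restricting to $W$ and adding singleton rows of capacity $1$. Both operations preserve balancedness.

A *padded hypergraph* $\mathcal H$ has, in addition, pairwise disjoint sets $P_R$ of $p_R\ge0$ new *private vertices*, one set for each row. The graph $G(\mathcal H)$ has vertex set $U\cup\bigcup_RP_R$. Two vertices are adjacent if they lie in a common *padded row* $R\cup P_R$.

Capacities $b$ are *$j$-admissible* if $\max\{j-p_R,0\}\le b_R\le j$ for all $R$. We call $\mathcal H$ *$j$-tight* if $\nu(W,b)=\rho(W,b)$ for all $W\subseteq U$ and all $j$-admissible $b$.

**Lemma 3.2.** *Let $\mathcal H$ be $1$-tight and let $G=G(\mathcal H)$. For $S\subseteq V(G)$ and $j\ge1$, put*
$$W=S\cap U,\qquad s_R=|S\cap P_R|,\qquad b_R=\max\{j-s_R,0\},\qquad c=\sum_R\min\{j,s_R\}.$$

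1. *$G$ is perfect, and every clique with at least two vertices lies in a padded row.*
2. *$\alpha_j(G[S])=c+\nu(W,b)$ and $\psi_j(G[S])=c+\rho(W,b)$.*
3. *$G$ is $j$-perfect if and only if $\mathcal H$ is $j$-tight.*

*Proof.* Let $\hat\nu$ and $\hat\rho$ be the packing and covering numbers of $S$ with respect to the padded rows, each with capacity $j$.

Among the maximum packings, choose one with the most private vertices. Suppose it has fewer than $\min\{j,s_R\}$ vertices in some $P_R$. By maximality it has $j$ vertices in $R\cup P_R$, so one of them lies in $U$. Exchanging that vertex for an unused vertex of $S\cap P_R$ contradicts the choice. Hence $\hat\nu=c+\nu(W,b)$.

In a cover, a chosen padded row costs $j=\min\{j,s_R\}+b_R$, while an unchosen one leaves $s_R$ private vertices uncovered. Rows with $s_R\ge j$ may be assumed to be chosen in both covering problems. Hence $\hat\rho=c+\rho(W,b)$.

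For $j=1$ we have $\hat\nu=\alpha(G[S])$ and $\hat\rho\ge\psi_1(G[S])$. So $1$-tightness makes $G$ perfect. If $S$ is a clique with at least two vertices, then $\hat\rho=\hat\nu=1$, so $S$ lies in a padded row. This proves part 1.

By part 1, a set is $j$-colorable exactly when it meets every padded row in at most $j$ vertices, and clique covers need only use padded rows. This gives part 2. Part 3 follows because the vectors $b$ that arise are exactly the $j$-admissible ones. ∎

The next lemma is our tool for proving tightness when $\mathcal R$ is not balanced. Given $W$ and $b$, call a row *binding* if $|R\cap W|>b_R$. Rows that are not binding impose no condition on packings.

**Lemma 3.3.** *Fix $b$, and let $W$ be inclusion-minimal with $\nu(W,b)<\rho(W,b)$.*

1. *A binding row with two elements has capacity $1$ and is contained in $W$.*
2. *If $\{u,v\}$ is a binding row with two elements, then some binding row contains $v$ but not $u$.*
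3. *Every balanced subfamily of $\mathcal R$ admits a packing in $W$ of size greater than $\nu(W,b)$.*

*Proof.* For $u\in W$, minimality gives $\rho(W-u,b)=\nu(W-u,b)<\rho(W,b)$. In particular, no row of capacity $0$ meets $W$, which proves part 1.

Suppose part 2 fails. Take an optimal cover of $W-u$. We may assume that it uses only rows that are binding for $W$, since dropping any other row does not increase the cost. If it covers $v$, then it covers $u$. Otherwise, adding the row $\{u,v\}$ gives a cover of $W$ of the same cost. In both cases $\rho(W,b)\le\rho(W-u,b)$, a contradiction.

For part 3, Theorem 3.1 shows that the packing number of a balanced subfamily equals its covering number, which is at least $\rho(W,b)$. ∎

## 4 Lower bounds for optimization

In Sections 4.1 and 4.2 we fix $k\ge2$. A *unit row* is a row with $k-1$ private vertices. We write $p:=\sum_Rp_R$. The *standard capacities* are $b_R=k-p_R$. They correspond to $S=V(G)$ and $j=k$ in Lemma 3.2, where then $c=p$.

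### 4.1 Graphs that fail for a single number of colors

Replacing a row $\{a,a'\}$ by a *link* means the following. Put $y_0=a$ and $y_{2k-2}=a'$, and add new *interior* elements $y_1,\dots,y_{2k-3}$. In place of the row $\{a,a'\}$, add

- the *long row* $K=\{y_0,\dots,y_{2k-2}\}$, with no private vertices;
- the *short rows* $\{y_{i-1},y_i\}$ for $1\le i\le2k-2$, which are unit rows.

The short rows form a path. When they all have capacity $1$, the largest number of interior elements that they allow in a packing is
$$k-1\ \text{ if neither $a$ nor $a'$ is chosen,}\qquad k-2\ \text{ otherwise.}\tag{2}$$
So the path leaves room for $k$ elements of $K$ when both ends are chosen, and for $k-1$ otherwise. With fewer than $k$ colors, the long row hides this difference. With more than $k$ colors, the short rows impose nothing.

**Lemma 4.1.** *Let $\mathcal H$ arise from a balanced padded hypergraph $\mathcal H_0$ by replacing some two-element rows by links. Then $\mathcal H$ is $j$-tight for all $j\ne k$.*

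*Proof.* Let $b$ be $j$-admissible, and suppose $W$ is as in Lemma 3.3. Call a link *intact* if all its short rows are binding. Obtain $\mathcal R_0$ from $\mathcal R$ by deleting the short rows that are not binding and all short rows of intact links. Every link loses at least one short row.

We first show that $\mathcal R_0$ is balanced. Suppose that a strong cycle of $\mathcal R_0$ passes through an interior element $y$ of a link with long row $K$. If $K$ is a row of the cycle, then the other row at $y$ is contained in $K$ and has the same pair, which is impossible. Otherwise both rows at $y$ are short. Following the cycle in both directions, we find that it uses all short rows of the link, which is also impossible. So every strong cycle avoids the interior elements. It is therefore a strong cycle of $\mathcal H_0$ and has even length.

By Lemma 3.3(3), there is a packing $A$ for $\mathcal R_0$ with $|A|>\nu(W,b)$. Consider an intact link. By Lemma 3.3(1), its elements lie in $W$ and its short rows have capacity $1$. Admissibility gives $j\le k$, so $|A\cap K|\le j\le k-1$. By (2), we can rearrange the chosen interior elements, without changing their number, so that all short rows of the link are respected. Doing this in every intact link gives a packing for $\mathcal R$ of size $|A|$, a contradiction. ∎

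**Theorem 4.2.** *For every fixed $k\ge2$, computing $\alpha_k$ and computing $\psi_k$ are both APX-hard on graphs of maximum degree $O(k)$ that are $j$-perfect for all $j\ne k$.*

*Proof.* Given a graph $F=(V,E)$, we build two padded hypergraphs and evaluate them at the standard capacities.

*The packing instance.* Start with the element set $V\cup E$. For each edge $e=uv$, with its ends in a fixed order, take a unit row $\{u,e\}$ and a row $\{e,v\}$. These rows form a bipartite graph, so they are balanced. Replace each row $\{e,v\}$ by a link, and call the result $\mathcal H_\alpha(F)$.

Fix the set $A\subseteq V$ of chosen vertices of $F$, and let $e=uv$. By (2), the element $e$ and the interior of its link together contribute at most $k-1$ to a packing. If $u\notin A$, this value is attained by choosing $e$. If $v\notin A$, it is attained by omitting $e$. If $u,v\in A$, then $e$ cannot be chosen and the best contribution is $k-2$. Hence
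$$\nu(U,b)=(k-1)|E|+\max_{A\subseteq V}\big(|A|-|E(F[A])|\big)=(k-1)|E|+\alpha(F).\tag{3}$$

*The covering instance.* Start with the elements $(v,e)$ for $v\in e\in E$. For each vertex $v$ take the unit row $R_v=\{(v,e):e\ni v\}$. For each edge $e=uv$ take the row $\{(u,e),(v,e)\}$. A strong cycle alternates between the two kinds of rows, so the family is balanced. Replace each row of the second kind by a link, and call the result $\mathcal H_\psi(F)$.

Every row of a link has at most twice as many elements as its capacity. So the $2k-3$ interior elements of a link cost at least $k-1$ in any cover. If neither end is covered by a row $R_v$, then the $2k-1$ elements of the link cost at least $k$. A cover that uses the rows $R_v$ exactly for $v\in C$ therefore costs at least
$$(k-1)|E|+|C|+|E(F-C)|\ \ge\ (k-1)|E|+\tau(F).$$
Conversely, $k-1$ short rows cover the interior of a link together with either prescribed end. Taking for $C$ a minimum vertex cover gives
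$$\rho(U,b)=(k-1)|E|+\tau(F).\tag{4}$$

By Lemmas 4.1 and 3.2, both graphs are $j$-perfect for all $j\ne k$. Moreover, $\alpha_k(G(\mathcal H_\alpha(F)))$ and $\psi_k(G(\mathcal H_\psi(F)))$ are obtained by adding $p$ to (3) and (4), respectively.

Now let $F$ be cubic. Then the constructed graphs have maximum degree $O(k)$, and the additive terms are $O(k^2|V|)$. Both $\alpha(F)$ and $\tau(F)$ are at least $|V|/4$, and both are APX-hard on cubic graphs [2]. The theorem follows. ∎

The construction also determines which patterns of failure occur. Let $D(G)$ be the set of all $j$ for which $G$ is not $j$-perfect.

**Corollary 4.3.** *A set $D$ of positive integers equals $D(G)$ for some graph $G$ if and only if $D$ is finite and $1\in D$ implies $2\in D$.*

*Proof.* Necessity follows from Lemma 2.3 and the fact that $j$-colorable graphs are $j$-perfect.

For $k\ge2$, let $G_k=G(\mathcal H_\alpha(K_3))$. By (3), $\alpha_k(G_k)=p+3k-2$. Assign $1/2$ to each of the $6k-3$ elements and $1$ to each private vertex. By Lemma 3.2(1), this shows that $\lambda_k(G_k)\ge\alpha_k(G_k)+1/2$. Hence $D(G_k)=\{k\}$.

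Also $D(C_5)=\{1,2\}$ and $D(K_1)=\emptyset$. Since $\alpha_j$ and $\psi_j$ are additive over components, disjoint unions realize all the required sets. ∎

By Proposition 2.1, on disjoint copies of $G_k$ the bound $\theta_k$ exceeds $\alpha_k$ by a number of vertices linear in the order of the graph, for fixed $k$. The cuts used in the algorithm of [3] remove none of this gap.

### 4.2 Vertex weights

With weights, the effect of a link can be obtained without losing balancedness. A *weighted link* replaces a row $\{a,a'\}$ by four new interior elements $z,y_1,y_2,y_3$ and the following rows.

| Row | Private vertices | Standard capacity |
|---|---|---|
| $R_1=\{a,a',z,y_1\}$ | $k-2$ | $2$ |
| $R_2=\{z,y_1,y_2,y_3\}$ | $k-2$ | $2$ |
| $\{z,y_2\}$ and $\{z,y_3\}$ | $k-1$ each | $1$ |

Give $z$ weight $2$ and each $y_i$ weight $1$. A packing has at most two interior elements. They have total weight $3$ only if they are $z$ and $y_1$, which fills $R_1$. The choice $\{y_2,y_3\}$ is always available. So the largest interior weight is
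$$3\ \text{ if neither $a$ nor $a'$ is chosen,}\qquad 2\ \text{ otherwise.}\tag{5}$$

**Lemma 4.4.** *Replacing a two-element row of a balanced family by a weighted link gives a balanced family.*

*Proof.* Suppose that a strong cycle contains $y_2$. Its rows at $y_2$ are $\{z,y_2\}$ and $R_2$. The first is contained in the second, so they have the same pair, which is impossible. The same applies to $y_3$.

If the cycle contains $z$ or $y_1$, it must therefore use both $R_1$ and $R_2$. The pair of $R_2$ is then $\{z,y_1\}\subseteq R_1$, which is again impossible. So every strong cycle avoids the interior elements and comes from the original family. ∎

Let $G_w(F)$ be the graph of the packing instance in Theorem 4.2, with weighted links in place of links. It is totally perfect by Lemma 4.4, Theorem 3.1 and Lemma 3.2.

**Theorem 4.5.** *For every fixed $k\ge2$, computing $\alpha_k(G,w)$ with weights in $\{1,2\}$ is APX-hard on totally perfect graphs of maximum degree $O(k)$.*

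*Proof.* In $G_w(F)$, give weight $2$ to the private vertices and to the elements $z$, and weight $1$ to all other vertices. The exchange in the proof of Lemma 3.2 does not decrease the weight. So some optimal $k$-colorable set consists of all private vertices and a packing for the standard capacities.

Fix the chosen set $A\subseteq V(F)$ and an edge $e=uv$. Arguing as for (3), with (5) in place of (2), the best total weight of $e$ and the interior of its link is $2$ if $u,v\in A$, and $3$ otherwise. Hence
$$\alpha_k(G_w(F),w)=2p+3|E(F)|+\alpha(F).$$
Taking $F$ cubic completes the proof as before. ∎

A *semidefinite lift of order $d$* of a polytope represents it as a linear image of an affine section of the cone of $d\times d$ positive semidefinite matrices. Each linear inequality in a formulation accounts for one diagonal entry. Lee, Raghavendra and Steurer [18] proved that there are $n$-vertex graphs $F$ for which every such lift of $P_1(F)$ has order $2^{\Omega(n^{1/13})}$.

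**Theorem 4.6.** *For all $k\ge2$ and $n$, there is a totally perfect graph $G$ with $O(kn^2)$ vertices such that every semidefinite lift of $P_k(G)$ has order $2^{\Omega(n^{1/13})}$.*

*Proof.* Let $G=G_w(F)$, with $F$ as in [18]. Change the weights of the private vertices to $3$ and those of $V(F)$ to $0$. The exchange argument is now strict, so every optimal set contains all private vertices.

By the preceding proof, a set $A\subseteq V(F)$ is the trace of an optimal set exactly when every edge of $F$ can contribute $3$, that is, when $A$ is stable. So the optimal face of $P_k(G)$ projects onto $P_1(F)$. A lift of a polytope gives a lift of the same order of each face and of each projection. ∎

### 4.3 The dichotomy

**Theorem 4.7.** *Fix an integer $k\ge1$ and a set $J$ of positive integers, and consider graphs in $\mathcal P_J$.*

1. *If $k\in J$, or if $k=1$ and $2\in J$, then $\alpha_k$ and $\psi_k$ are computable in polynomial time. Otherwise each is NP-hard to compute.*
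2. *If $k=1$ and $J\cap\{1,2\}\ne\emptyset$, then $\alpha_k(G,w)$ is computable in polynomial time. Otherwise it is NP-hard to compute, even for weights in $\{1,2\}$.*

*Proof.* The polynomial cases follow from [3], [16] and Lemma 2.3. For $k\ge2$, hardness follows from Theorems 4.2 and 4.5.

It remains to consider $k=1$ with $J\cap\{1,2\}=\emptyset$. Then $\mathcal P_J$ contains all $3$-colorable graphs. By Brooks' theorem, it contains all cubic graphs without a $K_4$ component. Both $\alpha$ and $\psi_1$ are NP-hard on cubic graphs [2, 8], and $K_4$ components can be discarded. ∎

## 5 Lower bounds for recognition

### 5.1 Totally perfect graphs

We construct a hypergraph in which each choice of one literal per clause gives an odd cycle. Such a cycle will violate the min-max relation only if the chosen literals are consistent.

Let $\varphi$ be a CNF formula with clauses $C_1,\dots,C_m$. Two occurrences of literals *conflict* if one literal is the negation of the other. By adding the clause $x\vee\bar x$ for each variable and repeating clauses, we may assume that every occurrence is in a conflict and that $m\ge3$ is odd. Put
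$$k:=(m+3)/2\ \ge 3.$$

The padded hypergraph $\mathcal H_\varphi$ has a set of *terminals* $T=\{t_1,\dots,t_m\}$, with indices modulo $m$. For every occurrence $o$ it has two further elements $B_o=\{x_o,y_o\}$. Its rows are as follows.

- For an occurrence $o$ in $C_i$, the *branch* of $o$ consists of the *end rows* $\{t_i,x_o\}$ and $\{y_o,t_{i+1}\}$ and the *middle row* $B_o$. These are the *short rows*, and each has $k-1$ private vertices.
- For each conflicting pair $o,o'$ there is a *long row* $T\cup B_o\cup B_{o'}$, with no private vertices.

**Lemma 5.1.** *Every odd strong cycle of $\mathcal H_\varphi$ consists of one branch from each clause.*

*Proof.* A cycle of short rows consists either of two branches of one clause, which gives length $6$, or of one branch from each clause. It remains to show that a strong cycle using a long row $L$ is even. As $T\subseteq L$, such a cycle has at most two terminals.

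Suppose it has two terminals. They form the pair of $L$, and no other long row is used, since it would have the same pair. The rest of the cycle is a path of short rows with no terminal in its interior. This path is a branch, so the length is $4$.

Suppose it has exactly one terminal $t$. Then the pair of $L$ is $\{t,u\}$ with $u\in B_o$ for some $o$. The other element of $B_o$ lies in $L$, so it is not on the cycle. The second row at $u$ is therefore an end row or a long row. In either case its pair is $\{t,u\}$, which is impossible.

Suppose it has no terminal, so that no end row is used. No row has pair $B_o$, because the next row would be a middle or long row containing all of $B_o$. So all rows are long, and consecutive elements belong to conflicting occurrences. The signs of the literals alternate along the cycle, so its length is even. ∎

**Proposition 5.2.** *The graph $G(\mathcal H_\varphi)$ is $j$-perfect for all $j\ne k$. It is $k$-perfect if and only if $\varphi$ is unsatisfiable.*

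*Proof.* Since $k\neq1$, Lemma 3.2 reduces the proposition to the same statements for tightness. Suppose that $\mathcal H_\varphi$ is not $j$-tight, and take a $j$-admissible $b$ and a set $W$ as in Lemma 3.3. We show that $j=k$ and that $\varphi$ is satisfiable.

Call an occurrence *complete* if all three rows of its branch are binding. By Lemma 3.3(3), the family of binding rows is not balanced. So by Lemma 5.1, every clause has a complete occurrence. Lemma 3.3(1) now gives $T\subseteq W$, and admissibility gives $j\le k$.

Every binding end row belongs to a complete occurrence. Indeed, let $\{t_i,x_o\}$ be binding. The only row containing $x_o$ but not $t_i$ is $B_o$, so $B_o$ is binding by Lemma 3.3(2). The only row containing $y_o$ but not $x_o$ is $\{y_o,t_{i+1}\}$, so this row is binding too. The argument from the other end is symmetric.

The family $\mathcal R_0$ of long and middle rows is balanced by Lemma 5.1. Among its maximum packings in $W$, choose $A$ with $s:=|A\cap T|$ as small as possible. By Lemma 3.3(3), $|A|>\nu(W,b)$.

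We claim that $s\ge k-1$. Otherwise $s\le k-2=(m-1)/2$, and we can replace $A\cap T$ by $s$ terminals of which no two are cyclically consecutive. For each complete $o$, the set $A$ has at most one element in $B_o$, and at least one terminal of the branch is unchosen. If $A$ meets $B_o$, move that element next to an unchosen terminal. These changes do not affect the number of chosen elements in any row of $\mathcal R_0$, and afterwards all binding end rows are respected. We obtain a packing of size $|A|$ for all rows, a contradiction.

Next, $A$ meets $B_o$ for every complete $o$. If not, we could exchange a terminal of $A$ for $x_o$. This gives a packing for $\mathcal R_0$, because every long row contains the removed terminal, and it contradicts the minimality of $s$.

A complete occurrence $o$ has $B_o$ inside some long row. That row contains at least $s+1\ge k$ elements of $A$, so $j=k$. If two complete occurrences were in conflict, their long row would contain at least $s+2>k$ elements of $A$. So the complete occurrences are consistent. Since every clause has one, $\varphi$ is satisfiable.

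Conversely, let $\varphi$ be satisfiable. Fix a satisfying assignment and choose one true occurrence in each clause. Let $W$ consist of $T$ and the sets $B_o$ of the chosen occurrences, and let $b_R=k-p_R$.

The chosen branches form a cycle of odd length $3m$ with capacities $1$, so $\nu(W,b)<3m/2$. No two chosen occurrences conflict, so a long row meets $W$ in at most $m+2<2k$ elements. Thus $|R\cap W|\le2b_R$ for every row, which gives $\rho(W,b)\ge3m/2$. Hence $\mathcal H_\varphi$ is not $k$-tight. ∎

**Theorem 5.3.** *Recognizing totally perfect graphs is coNP-complete. It remains coNP-hard when the input includes an integer $k$ such that the graph is $j$-perfect for all $j\ne k$.*

*Proof.* The graph $G(\mathcal H_\varphi)$ has size polynomial in that of $\varphi$, so hardness follows from Proposition 5.2.

Perfection can be tested in polynomial time [9]. By Theorem 2.2 and Proposition 2.1, a perfect graph fails to be totally perfect exactly when $\lambda_j(H)\notin\mathbb Z$ for some induced subgraph $H$ and some $j<|V(H)|$. The pair $(H,j)$ is a certificate, because on perfect graphs the ellipsoid method computes $\lambda_j$ exactly in polynomial time [16]. ∎

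### 5.2 A fixed number of colors

**Theorem 5.4.** *For every fixed $k\ge3$, recognizing $k$-perfect graphs is $\Pi_2^p$-complete.*

*Proof.* A graph is $k$-perfect if and only if every induced subgraph has a partial $k$-coloring and a $k$-clique cover of equal value. So the problem lies in $\Pi_2^p$. For hardness, we reduce from deciding sentences $\forall X\,\exists Y\,\varphi$ with $\varphi$ in 3-CNF [21].

We start from the usual reduction from satisfiability to $3$-coloring, compare [13]. Take a triangle $\{\mathsf t,\mathsf f,\mathsf n\}$, whose vertices name the colors, and a triangle $\{x,\bar x,\mathsf n\}$ for each variable $x$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add two new triangles $\{q_1,q_2,r\}$ and $\{q_3,q_4,r'\}$, together with the edges
$$q_1\ell_1,\quad q_2\ell_2,\quad q_3\ell_3,\quad q_4r,\quad r'\mathsf f,\quad r'\mathsf n.$$
This graph is $K_4$-free, and a truth assignment extends to a $3$-coloring exactly when it satisfies $\varphi$.

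For each $x\in X$, add a new clique $Q_x=\{a_x,a'_x,c_x,c'_x\}$ and the edges $a_x\bar x$, $a'_xx$, $c_x\mathsf t$ and $c'_x\mathsf t$. The only $4$-cliques of the resulting graph $G$ are the disjoint sets $Q_x$. We claim that the sentence is true if and only if every $K_4$-free induced subgraph of $G$ is $3$-colorable.

Suppose that the sentence is true, and let $G[S]$ be $K_4$-free. Set $x\in X$ to true exactly when $a_x,c_x,c'_x\in S$. Extend this to a satisfying assignment and color the original graph accordingly.

- If $x$ is true, then $a'_x\notin S$, and we give $a_x,c_x,c'_x$ the colors $\mathsf t,\mathsf f,\mathsf n$.
- If $x$ is false, give $a'_x$ the color $\mathsf t$. At most two of $a_x,c_x,c'_x$ lie in $S$, and they receive distinct colors from $\{\mathsf f,\mathsf n\}$.

This is a proper coloring of $G[S]$.

Conversely, given an assignment to $X$, delete $a'_x$ when $x$ is true and $a_x$ when $x$ is false. The remaining graph is $K_4$-free. In any $3$-coloring of it, the surviving vertex of $\{a_x,a'_x\}$ has color $\mathsf t$, which forces the given value of $x$. So a $3$-coloring yields a satisfying extension, and the claim follows.

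Let $G'$ be $G$ with $k-3$ universal vertices added. If the sentence is false, then $G'$ has an induced subgraph $H$ that has no clique of size $k+1$ and is not $k$-colorable. Then $\alpha_k(H)<|V(H)|=\psi_k(H)$.

If the sentence is true, then $G$ is $4$-colorable, since $\{c_x:x\in X\}$ is a stable set whose removal destroys all $4$-cliques. Let $H$ be an induced subgraph of $G'$ with $h$ vertices that contains exactly $d$ of the cliques $Q_x$. If $d=0$, or if $H$ misses a universal vertex, then $H$ is $k$-colorable. Two cases remain.

- If $k=3$, deleting one vertex from each of the $d$ cliques gives $\alpha_3(H)\ge h-d$. The same cliques give $\psi_3(H)\le h-d$.
- If $k>3$, deleting one universal vertex gives $\alpha_k(H)\ge h-1$. A clique of size $k+1$ gives $\psi_k(H)\le h-1$.

Hence $G'$ is $k$-perfect exactly when the sentence is true. ∎

## 6 Conclusion

We determined the limits of the polynomial-time theorem of Barkel and Sotirov within the classes $\mathcal P_J$. For $k\ge2$, and unless P = NP, $k$-perfection cannot be replaced even by $j$-perfection for all other $j$, and vertex weights cannot be allowed even on totally perfect graphs. For exact semidefinite descriptions of $P_k(G)$, the lower bound needs no complexity assumption. The polynomial recognition of perfect graphs also has no analogue for totally perfect graphs, or for $k$-perfect graphs with $k\ge3$, unless P = NP.

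Two questions remain open here. By Lemma 2.3 and Theorem 2.2, recognizing $2$-perfect graphs is in coNP, but we do not know whether it is polynomial. The reduction in Section 5.1 does not apply, since its $k$ grows with the formula. We also do not know whether, for $k\ge3$, an imperfect graph with $\theta_k=\alpha_k$ on all induced subgraphs must be $k$-perfect.
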